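# The Cost of Data Association in Non-Adaptive 20 Questions Tracking of Many Moving Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many non-adaptive noisy yes/no queries are needed to track $k\to\infty$ targets in the $d$-dimensional unit cube. The targets have independent uniform initial locations and constant velocities, and the maximum speed is fixed. All but an arbitrarily small fraction of the trajectories must be estimated to resolution $k^{-\alpha}$ from $n\ge k$ queries. The channel coding converse demands $(d-1+2d\alpha)\,k\log k/C$ queries, where $C$ is the capacity of the channel for small queries. We show that the exact first-order threshold is instead $\max\{d+1,\,d-1+2d\alpha\}\,k\log k/C$. This holds at every resolution if $d\ge4$ and the channel is symmetric, or if $d\ge3$ and small queries are noiseless or only suffer erasures. In lower dimensions it holds on an explicit range of resolutions, which always extends into the region where the channel coding converse is loose. Where the full result applies, the optimal resolution jumps from that of blind guessing to below the mean spacing $k^{-1/d}$ between targets. For symmetric channels, $d\ge2$ and $\alpha\le1/d$, the same threshold governs a decoder that is told every initial location and must continue each track. The converse covers all non-adaptive query designs.

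## I. Introduction

Twenty questions estimation originates with Rényi [1] and Ulam [2]. Kaspi, Shayevitz and Javidi [3] studied query-dependent noise and a target of unknown velocity. Second-order analyses followed for one stationary target [4], several stationary targets [5] and one moving target [6]. Sun, Zhou, Wang, Yuan, Jiang and Hero [7], motivated by beam tracking, treated a fixed number $k$ of moving targets. The non-adaptive converses in these works treat the quantized unknowns as a message and bound its length by channel capacity. We call this the *counting bound*.

These results do not determine how many targets a given number $n$ of queries can track. The achievability bound of [7, Theorem 4] loses $4dk\log n+nv_+$ nats, where $v_+$ is the maximum speed. When $n$ is of order $k\log k$, this loss is as large as the leading term.

We show that in this regime the counting bound itself is wrong at first order. Consider a uniform prior, a symmetric channel, $d\ge4$ and a small tolerated fraction of missed targets. At a constant resolution, the counting bound is $(d-1)k\log k/C$, whereas the true threshold is $(d+1)k\log k/C$. The extra $2\log k$ nats per target are what it takes to name two queries that the target triggered, so they can be read as the cost of data association. Theorem 3 lists all dimensions, channels and resolutions for which we obtain the exact threshold. Theorem 4 treats known initial locations.

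The closest problem with growing $k$ is group testing, where the counting bound is tight for approximate recovery [8]. All-or-nothing transitions are known there for particular random designs, and they occur at the counting bound [9]–[11]. The jump found here lies above the counting bound and holds for the best design. Unknown association has also been studied when positions are observed directly [12], [13].

Our achievability proof adapts the single threshold decoder of [7], [14] and the union bound of [8]. The main contribution is the converse, which shows that a procedure recovering coarse trajectories must also convey fine information that nobody asked for. It uses three known tools: the entropy bound on how often side information can change a forecast [15], test supermartingales [16], and strong converses by change of measure [17], [18].

## II. Problem Formulation

### Notation

Logarithms are natural. We write $[n]=\{1,\dots,n\}$, $[0:n]=\{0,\dots,n\}$ and $\ell=\log k$. The total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $H_b$ is the binary entropy. The distance from $x\in\mathbb R$ to the nearest even integer is $\langle x\rangle\in[0,1]$. Asymptotic notation refers to $k\to\infty$, and "w.h.p." means with probability tending to one.

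### A. System Model

Fix $d\ge1$ and $v_+\in(0,1]$. As in [7], a target with parameter $\theta=(\mathbf s,\mathbf v)$ reflects off the walls of $[0,1]^d$. Its location at time $i$ is
$$\mathrm{loc}(\theta,i)=\big(\langle s_1+iv_1\rangle,\dots,\langle s_d+iv_d\rangle\big).$$

The parameters $\Theta_t=(\mathbf S_t,\mathbf V_t)$, $t\in[k]$, are independent and uniform on $[0,1]^d\times[-v_+,v_+]^d$. Negating a pair $(s_j,v_j)$ does not change the trajectory. In the proofs we therefore let $\Theta_t$ have the uniform law $\pi$ on $\Omega=([-1,1]\times[-v_+,v_+])^d$.

At time $i\in[n]$, the query is a measurable set $\mathcal A_i\subseteq[0,1]^d$. The noiseless answer $Z_i$ equals $1$ if some target is in $\mathcal A_i$ at that time, and $0$ otherwise.

### B. Query-Dependent Channel

A query of size $p$ is answered through a memoryless binary-input channel $W^p=(W^p_0,W^p_1)$ with a standard Borel output alphabet. The responses are $Y=(Y_1,\dots,Y_n)$. Write $W=W^0$ and $W_q=qW_1+(1-q)W_0$. We assume that $\|W^p_z-W_z\|\to0$ as $p\to0$ for $z=0,1$, and that $W$ has capacity $C>0$.

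The channel $W$ is *symmetric* if an involution of the output alphabet exchanges $W_0$ and $W_1$. This covers the binary symmetric and the nondegenerate Gaussian channels of [7]. For the three example channels of [4], $W$ is noiseless.

### C. Definition of Query Procedure

An estimate $\hat\theta$ *tracks* $\theta$ if $\|\mathrm{loc}(\hat\theta,i)-\mathrm{loc}(\theta,i)\|_\infty\le\delta$ for all $i\in[0:n]$.

**Definition 1.** An $(n,k,\delta,\tau,\varepsilon)$-non-adaptive query procedure consists of $n$ query sets and a decoder mapping $Y$ to at most $k$ estimates. A target is *missed* if no estimate tracks it. We require that more than $\tau k$ targets are missed with probability at most $\varepsilon$.

Tolerating a fraction $\tau$ of misses is customary when $k$ grows [8], [19]. The criterion of [7] has $\tau=0$ and a worst-case prior. It is stricter than ours, so our converse applies to it as well.

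Let $n^*=n^*(k,\delta,\tau,\varepsilon)$ be the least $n\ge k$ for which such a procedure exists. The restriction $n\ge k$ excludes very short horizons, over which $k$ fixed trajectories can approximate all others. Throughout, $\varepsilon\in(0,1)$ is fixed and
$$\delta=k^{-\alpha+o(1)},\qquad \alpha\ge0,\qquad \sup_k\delta<\tfrac12 .$$
A constant resolution corresponds to $\alpha=0$. Resolution $1/2$ is attained without queries, by guessing the center of the cube.

## III. Main Results

### A. Preliminary Definitions

Define
$$b=d-1+2d\alpha .$$
Over $n=k^{1+o(1)}$ steps there are about $(n/\delta^2)^d$ distinguishable trajectories. An unordered list of $k$ of them carries about $bk\ell$ nats, so the counting bound is $bk\ell/C$.

Let $I(q)$ be the mutual information of $W$ with a $\mathrm{Bern}(q)$ input, and let $D_1(q)=D(W_1\|W_q)$.

**Definition 2.** A number $\kappa\in(0,1]$ is *admissible* for $W$ if there are $\lambda\in[0,\kappa)$ and $a_1,a_2,a_3\ge0$ such that, with $a_0=0$ and $a_j=a_3$ for $j>3$,
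$$(1-\lambda)I(q)-jqD_1(q)\le a_jqC\qquad\text{for } q\in(0,1],\ j=1,2,3,\tag{1}$$
$$\mathbb E[a_N]\le\kappa-\lambda\qquad\text{for every Poisson variable } N.\tag{2}$$

**Lemma 1.** The value $\kappa=0.54$ is admissible for every symmetric channel. The value $\kappa=1/2$ is admissible for the noiseless channel and for every erasure channel.

The proof is in Appendix A.

### B. Achievability and Converse Bounds

Partition the cube into $M^d$ equal cells. The *trace* $\mathrm{tr}(\theta)$ is the set of the $n$ pairs $(i,c)$ such that $\mathrm{loc}(\theta,i)$ lies in cell $c$. The trace of a list is the union of the traces of its members.

> **Algorithm 1.** The inputs are $M$, a probability $p$, a finite grid $\mathcal N\subset\Omega$, a score $\imath(z;y)$ and a threshold.
>
> 1. Draw independent $\mathrm{Bern}(p)$ bits $X_{i,c}$. Let $\mathcal A_i$ be the union of the cells with $X_{i,c}=1$, and collect the responses.
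> 2. Call $\mathcal L\subseteq\mathcal N$ a *candidate* if $|\mathcal L|\le k$ and $|\mathrm{tr}(\mathcal L)|\ge(1-\ell^{-1/2})nk$. Let $Z_i(\mathcal L)$ be the OR of the bits $X_{i,c}$ with $(i,c)\in\mathrm{tr}(\mathcal L)$.
> 3. Return any candidate for which $\sum_i\imath(Z_i(\mathcal L);Y_i)$ reaches the threshold, or the empty list if there is none.

**Theorem 1 (Achievability).** Let $\tau>0$, $R>\max\{d+1,b\}$ and $n=\lceil Rk\ell/C\rceil$. For all large $k$, an $(n,k,\delta,\tau,\varepsilon)$-non-adaptive query procedure exists.

The proof is in Section V. Even when $\delta$ is constant, the procedure uses cells smaller than the spacing $k^{-1/d}$. The next theorem limits what any other design can save.

**Theorem 2 (Converse).** If $\kappa$ is admissible for $W$ and $\tau\in[0,1)$, then
$$\liminf_{k\to\infty}\frac{Cn^*}{k\log k}\ \ge\ (1-\tau)\max\Big\{b,\ \min\Big\{d+1,\ \frac b\kappa\Big\}\Big\}.$$

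The proof is in Section VI.

### C. Exact Threshold

Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** If $\kappa$ is admissible for $W$ and $b\ge\kappa(d+1)$, then
$$\lim_{\tau\downarrow0}\liminf_{k\to\infty}\frac{Cn^*}{k\log k}=\lim_{\tau\downarrow0}\limsup_{k\to\infty}\frac{Cn^*}{k\log k}=\max\{d+1,\ d-1+2d\alpha\}.$$
By Lemma 1, the hypothesis holds in the following cases.

| Channel $W$ | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Noiseless or erasure | $\alpha\ge1/2$ | $\alpha\ge1/8$ | all $\alpha$ | all $\alpha$ |
| Symmetric | $\alpha\ge0.54$ | $\alpha\ge0.155$ | $\alpha\ge0.027$ | all $\alpha$ |

The threshold exceeds the counting bound exactly when $\alpha<1/d$, and every entry of the table contains such values. On that range, asking for a coarser resolution saves nothing at first order.

Let $\delta^*$ be the infimum of the resolutions attainable with exactly $n$ queries.

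**Corollary 1.** Let $W$ be symmetric with $d\ge4$, or a noiseless or erasure channel with $d\ge3$. Fix $\tau\in(0,1)$ and $R>0$, and let $n=\lceil Rk\ell/C\rceil$.

- If $R<(1-\tau)(d+1)$, then $\delta^*\to1/2$.
- If $R>d+1$, then $\delta^*\le k^{-(R-d+1)/(2d)+o(1)}=o(k^{-1/d})$.

The first part is Theorem 2 with $\alpha=0$, and the second is Theorem 1. In these cases, for small $\tau$, the number of targets that $n$ queries can track at a fixed nontrivial resolution is about $nC/((d+1)\log n)$.

## IV. Effect of Prior Knowledge

Suppose now that the decoder is told $\mathbf S_1,\dots,\mathbf S_k$ exactly, while the queries are fixed without this information. The decoder must continue each track. It outputs one velocity $\hat{\mathbf v}_t$ for each $t$, and target $t$ is missed unless $(\mathbf S_t,\hat{\mathbf v}_t)$ tracks it. Unlike in [7, Section IV-B], the estimates thus carry labels. Define $n^*_0$ for this problem in the same way as $n^*$. The counting bound now has coefficient $b_0=d+d\alpha$.

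**Theorem 4.** Let $\alpha\le1/d$ and $\tau\in(0,1)$, and let $\kappa$ be admissible for $W$. Then
$$(1-\tau)\min\Big\{d+1,\frac{b_0}\kappa\Big\}\le\liminf_{k\to\infty}\frac{Cn_0^*}{k\log k}\le\limsup_{k\to\infty}\frac{Cn_0^*}{k\log k}\le d+1 .$$
The minimum equals $d+1$ for all $\alpha\in[0,1/d]$ if $W$ is symmetric and $d\ge2$, or if $W$ is a noiseless or erasure channel and $d\ge1$.

The proof is in Appendix C. In the plane, which is the dimension used for beam tracking in [7], continuing $k$ tracks over a symmetric channel therefore takes about $3k\log k/C$ queries at every resolution from a constant down to $k^{-1/2}$.

## V. Proof of Achievability (Theorem 1)

### A. Geometry of Trajectories

Call $\theta$ and $\theta'$ *$(\rho,\beta)$-close* if their locations are within $\rho$, in the maximum norm, for at least $\beta n$ times $i\in[n]$. The following lemma is proved in Appendix B.

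**Lemma 2.**

(a) Under $\pi$, each $\mathrm{loc}(\theta,i)$ is uniform. For $i\ne j$ and measurable sets $\mathcal A,\mathcal A'$,
$$\pi\{\mathrm{loc}(\theta,i)\in\mathcal A,\ \mathrm{loc}(\theta,j)\in\mathcal A'\}=|\mathcal A||\mathcal A'|\big(1+O(1/|i-j|)\big).$$

(b) If $\rho\le\beta/8$ and $\beta n\ge4$, the set of $\theta$ that are $(\rho,\beta)$-close to a given $\theta'$ has measure at most $\big(2^{11}\rho^2/(v_+\beta^4n)\big)^d$.

(c) Let $\rho\le1/8$ and $n\ge10$. For $\theta$ outside a set of measure $O(\rho)$, every $\theta'$ that is $(\rho,0.9)$-close to $\theta$ is within $20\rho$ of it at all times in $[0:n]$.

(d) If $n\ge4$ and $\rho<1/2$ is bounded away from $1/2$, the set of $\theta$ that are $(\rho,1)$-close to a given $\theta'$ has measure $O\big((\rho^2\log n/n)^d\big)$.

### B. Parameters and Typical Configurations

Choose $\alpha'>\max\{\alpha,1/d\}$ with $b':=d-1+2d\alpha'<R$. Let $M=\lceil k^{\alpha'}\rceil$ and $\beta=1/\ell$.

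The decoder first quantizes each response and, with a small probability, replaces it by a uniform symbol. From now on $Y_i$ denotes the result. This turns $W$ into a finite channel $W'$ with positive entries. We can arrange that, for some $q^*\in(0,1)$, its mutual information $C'$ under input $\mathrm{Bern}(q^*)$ satisfies $G:=C'-Cb'/R>0$.

Define $p$ by $(1-p)^k=1-q^*$. Use the bounded score $\imath(z;y)=\log(W'_z(y)/W'_{q^*}(y))$ and the threshold $n(C'-\zeta)$, where $\zeta>0$ is so small that $\sigma_0:=4\zeta/G\le\tau/30$.

Let $\mathcal N$ have spacing $\beta/M$ in locations and $\beta/(nM)$ in velocities. Its size $N$ is of order $(nM^2\ell^2)^d$. Thus
$$N=k^{b'+1+o(1)},\qquad k\log(N/k)=n(C'-G)+o(n).\tag{3}$$

Let $\mathcal T$ be the trace of the true targets, and let $\mathcal L^*$ be the list of their nearest grid points. Put $\mathrm{ov}(w,t)=|\mathrm{tr}(w)\cap\mathrm{tr}(\Theta_t)|/n$. Say that $w\in\mathcal N$ is *attached* to $t$ if $\mathrm{ov}(w,t)>\beta^2$. The following properties hold w.h.p.

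**(P1)** *$|\mathrm{tr}(\mathcal L^*)\cap\mathcal T|\ge(1-\sqrt\beta)nk$.* At a given time, a target and its grid point lie in different cells with probability $O(\beta)$. The target shares its cell with another target with probability at most $kM^{-d}=o(\beta)$. Markov's inequality gives the claim.

**(P2)** *For every $w\in\mathcal N$, the sum of $\mathrm{ov}(w,t)$ over the targets to which $w$ is not attached is at most $\beta$.* This is a sum of independent $[0,\beta^2]$-valued variables with total mean at most $kM^{-d}$. By the Chernoff bound it exceeds $\beta$ with probability at most $(ekM^{-d}/\beta)^{1/\beta}=o(1/N)$.

**(P3)** *At most $k\ell^{11d}$ grid points are attached, and none is attached to two targets.* By Lemma 2(b), a given $w$ is attached to a given $t$ with probability $O(\ell^{10d}/N)$. The two expected counts are therefore $O(k\ell^{10d})$ and $O(k^2\ell^{20d}/N)=o(1)$.

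Fix a configuration with these properties. The remaining probabilities are over the bits and the noise.

### C. Comparison with Ideal Scores

Let $Z_i^\circ$ be the OR of the bits indexed by the time-$i$ elements of $\mathcal T$, padded with fresh $\mathrm{Bern}(p)$ bits to exactly $k$ bits. Let $Y_i^\circ$ be the output of $W'$ on input $Z_i^\circ$. By (P1), at most $\sqrt\beta nk$ bits are added. Also $kp=O(1)$ and $\mathbb E|\mathcal A_i|=p\to0$. We can therefore couple the outputs so that w.h.p. $Y_i^\circ=Y_i$ for all but $o(n)$ indices.

Likewise, w.h.p. $Z_i(\mathcal L^*)=Z_i^\circ$ for all but $o(n)$ indices. By (P1) and the law of large numbers, $\mathcal L^*$ is a candidate and w.h.p. reaches the threshold.

Split an arbitrary candidate $\mathcal L$ into its attached part $\mathcal L_a$ and the rest $\mathcal L_f$. Define
$$\mathcal O=\mathrm{tr}(\mathcal L_a)\cap\mathcal T,\qquad \sigma=1-\frac{|\mathcal O|}{nk}.$$
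Since $|\mathcal O|\le n|\mathcal L_a|$, we have $|\mathcal L_f|\le\sigma k$. By (P3), there are only $e^{o(n)}$ possible sets $\mathcal L_a$.

Let $Z_i^\circ(\mathcal L)$ be the OR of the bits indexed by the time-$i$ elements of $\mathcal O\cup(\mathrm{tr}(\mathcal L)\setminus\mathcal T)$, again padded with fresh bits to exactly $k$. By (P2) and the definition of a candidate, at most $3\sqrt\beta nk$ bits are dropped or added in total.

For any fixed $\zeta'>0$, the Chernoff bound shows that $Z_i^\circ(\mathcal L)\neq Z_i(\mathcal L)$ at more than $\zeta'n$ times with probability at most $(O(\sqrt\beta)/\zeta')^{\zeta'n}$. There are only $e^{O(n)}$ candidates. Hence w.h.p. every candidate that reaches the threshold satisfies
$$\sum_i\imath\big(Z_i^\circ(\mathcal L);Y_i^\circ\big)\ge n(C'-2\zeta).\tag{4}$$

### D. Union Bound

Let $X_{\mathcal O,i}$ be the bits indexed by the time-$i$ elements of $\mathcal O$, and define
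$$\imath_{\mathcal O}=\sum_i\log\frac{\Pr(Y_i^\circ\mid X_{\mathcal O,i})}{W'_{q^*}(Y_i^\circ)} .$$
For $k$ i.i.d. bits whose OR is sent through $W'$, the increments $I(X_j;Y\mid X^{j-1})$ are nondecreasing in $j$ and sum to $C'$. So $j$ of the bits carry at most $jC'/k$ nats about the output, and $\mathbb E\,\imath_{\mathcal O}\le(1-\sigma)nC'$. By Hoeffding's inequality, w.h.p.
$$\imath_{\mathcal O}\le n\big((1-\sigma)C'+\zeta\big)\qquad\text{for every }\mathcal L_a.\tag{5}$$

Given $X_{\mathcal O,i}$, the bit $Z_i^\circ(\mathcal L)$ is independent of $Y_i^\circ$ and is distributed as $Z_i^\circ$. Therefore
$$\mathbb E\exp\Big(\sum_i\imath\big(Z_i^\circ(\mathcal L);Y_i^\circ\big)-\imath_{\mathcal O}\Big)=1 .$$
A given candidate thus satisfies both (4) and (5) with probability at most $e^{-n(\sigma C'-3\zeta)}$.

By (3), each $\mathcal L_a$ has at most $(eN/(\sigma k))^{\sigma k}\le e^{\sigma n(C'-G)+o(n)}$ completions $\mathcal L_f$. Summing over all candidates with $\sigma\ge\sigma_0$ gives at most $e^{-\zeta n+o(n)}$. So w.h.p. the returned list has $\sigma<\sigma_0$.

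### E. Final Steps

Let $f_t$ be the fraction of $\mathrm{tr}(\Theta_t)$ covered by returned points attached to $t$. By (P2) and (P3), $\sum_t(1-f_t)\le(\sigma_0+\beta)k$. Hence at most $10(\sigma_0+\beta)k$ targets have $f_t<0.9$. These include all targets with no attached returned point.

The list has at most $k$ points, so the targets with two or more attached returned points are no more numerous than those with none. Thus all but $20(\sigma_0+\beta)k$ targets are $(1/M,0.9)$-close to a single returned point.

Since $20/M\le\delta$ for large $k$, Lemma 2(c) shows that w.h.p. at most $\tau k$ targets are missed. Some realization of the random choices does at least as well as the average. ∎

## VI. Proof of the Converse (Theorem 2)

The coarse trajectory of one target is worth $O(\ell)$ nats, so knowing it changes the forecast of the next response at only a few times. If the target triggers two queries at such times, those times pin it down finely. Otherwise, the queries it triggers supply evidence about its fine trajectory on top of the coarse one. Inequality (1) shows that this evidence then uses up so much of the channel that too little remains for the coarse trajectories.

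### A. Reduction to Small Queries and Typical Targets

Fix $R>0$, and suppose that for infinitely many $k$ there is a procedure using between $k$ and $n:=\lceil Rk\ell/C\rceil$ queries. Pad it with empty queries to length $n$, keeping the original accuracy requirement. With $R'=\min\{d+1,b/\kappa\}$, we must prove
$$R\ge(1-\tau)b\qquad\text{and}\qquad R\ge(1-\tau)R'.\tag{6}$$

Put $L=\log\ell$, $\eta=L^{-2}$ and $\xi=\ell^{-1/3}$. Call a query *wide* if $|\mathcal A_i|>L/k$. The set of *hits* of $\theta$ is
$$\mathcal H(\theta)=\{i:\ \mathcal A_i\text{ is not wide},\ \mathrm{loc}(\theta,i)\in\mathcal A_i\}.$$
Let $\mathcal H_t=\mathcal H(\Theta_t)$ and $m_i=|\{t:i\in\mathcal H_t\}|$. Take $\lambda$ and $(a_j)$ from Definition 2. Call target $t$ *typical* if

- **(T1)** $|\mathcal H_t|\le L^2\ell$;
- **(T2)** any two of its hits are more than $n/\ell^3$ apart;
- **(T3)** $\sum_{i\in\mathcal H_t}a_{m_i}/m_i\le(\kappa-\lambda)n/k+\ell^{2/3}$.

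Each target is typical with probability $1-o(1)$. For (T1), $\mathbb E|\mathcal H_t|=O(L\ell)$. For (T2), Lemma 2(a) shows that the expected number of violating pairs is $O(L^2/\ell)$.

For (T3), symmetry shows that the sum has mean $k^{-1}\sum_i\mathbb E\,a_{m_i}$. Each $m_i$ is binomial, and hence within $L^2/k$ of a Poisson variable in total variation. By (2), the mean is at most $(\kappa-\lambda)n/k+o(1)$.

To bound the variance, write the sum as $\sum_i\mathbf 1\{i\in\mathcal H_t\}F_i$, where $F_i$ is a bounded function of the number of other targets that hit $i$. For each target, the indicators of hitting $i$ and $j$ are within $O(L^2/k^2)$ of being independent. So $\mathrm{Cov}(F_i,F_j)=O(L^2/k)$. Two distinct terms of the sum therefore have covariance $O\big(L^2k^{-2}(|i-j|^{-1}+L^2/k)\big)$, and the variance is $O(L\ell)$. Chebyshev's inequality gives (T3).

A wide query has $Z_i=0$ with probability at most $e^{-L}=1/\ell$. By Markov's inequality, the following all hold w.h.p.: only $o(k)$ targets are atypical, at most $n/\sqrt\ell$ wide queries have $Z_i=0$, and
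$$\sum_i m_i^2\le L^3n.\tag{7}$$
With probability at least $(1-\varepsilon)/2$, these events occur and the decoder succeeds.

At most $\exp(nH_b(\ell^{-1/2}))$ patterns of noiseless answers to the wide queries are then possible. Restrict to the pattern that contributes most to this probability. Given the pattern, the noisy responses to wide queries are independent of everything else. We may therefore build a best fixed value of them into the decoder, and then replace the wide queries by empty ones. From now on $Z_i=\mathbf 1\{m_i\ge1\}$, and the channels $W^{(i)}:=W^{|\mathcal A_i|}$ converge to $W$ uniformly in $i$.

Finally, fix the set of missed or atypical targets, at the cost of a factor $2^{-k}$ in probability. We obtain a deterministic set $K_0\subseteq[k]$ and an event $\mathcal E_0$ with
$$|K_0|\le(\tau+o(1))k,\qquad \Pr(\mathcal E_0)\ge e^{-\xi n/2}.$$
On $\mathcal E_0$, inequality (7) holds and every $t\notin K_0$ is typical and tracked. Call an event $\mathcal E\subseteq\mathcal E_0$ *heavy* if $\Pr(\mathcal E)\ge e^{-\xi n}$. All error terms below are uniform over heavy events.

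### B. Coarse Boxes

Let $\delta'=\delta/\ell$. Partition $\Omega$ into $k^{O(1)}$ boxes, with location sides in $[\delta'/2,\delta']$ and velocity sides in $[\delta'/(2n),\delta'/n]$. Let $u(\theta)$ be the box of $\theta$, and put $U_t=u(\Theta_t)$.

Let $\mathcal G(y)$ be the union of the boxes that contain a point tracked by one of the decoder's estimates. Every point of $\mathcal G(y)$ stays within $\delta+2\delta'$ of an estimate during the first $k$ steps. Lemma 2(d), applied with horizon $k$, gives a number $g$ such that, for all $y$,
$$\pi(\mathcal G(y))\le g=k^{-b+o(1)}.\tag{8}$$
On $\mathcal E_0$ we have $\Theta_t\in\mathcal G(Y)$ for all $t\notin K_0$.

In each coordinate, the map $(s,v)\mapsto(s+iv,s+jv)\bmod2$ is injective on a box and has Jacobian $|i-j|$. The preimage of $\mathcal A_i$ in $(\mathbb R/2\mathbb Z)^d$ has volume $2^d|\mathcal A_i|$. So for every box $u$ and $|i-j|>n/\ell^3$,
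$$\pi\big(i,j\in\mathcal H(\theta)\mid u\big)\le\Big(\frac Lk\Big)^2\Big(\frac{16\ell^3}{\delta'^2}\Big)^d=k^{\,b-(d+1)+o(1)}.\tag{9}$$
This is the constraint that motion imposes on every query design.

### C. Change of Measure

Define the smoothed channels and their output mixtures by
$$\bar W_{i,z}=(1-\eta)W^{(i)}_z+\eta W^{(i)}_{1-z},\qquad \bar W_{i,q}=q\bar W_{i,1}+(1-q)\bar W_{i,0}.$$
Let $\bar I_i$ and $\bar D_{1,i}$ be the corresponding versions of $I$ and $D_1$. Uniformly in $i$ and $q$,
$$\bar I_i(q)=I(q)+o(1),\qquad q\bar D_{1,i}(q)=qD_1(q)+o(1).\tag{10}$$

To see this, let $w_0,w_1$ be densities of the two output laws. Then $qD_1(q)=\int\varphi(qw_1,(1-q)w_0)-q\log q$, where $\varphi(x,y)=x\log\frac x{x+y}$. The function $\varphi$ is continuous and homogeneous of degree one, so for each $\epsilon>0$ it is within $\epsilon(x+y)$ of a Lipschitz function. This gives uniform continuity in total variation. The function $I(q)$ is a sum of two such expressions.

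Fix a heavy event $\mathcal E$, and write $\tilde P$ and $\tilde{\mathbb E}$ for probability and expectation given $\mathcal E$. Fix $K\subseteq[k]$, and put $J=[k]\setminus K$ and $\mathcal F_i=\sigma(\Theta_K,Y^{i-1})$. For $\mathcal F_i$-measurable $q_i\in[0,1]$, define
$$\jmath_i(z;y)=\log\frac{d\bar W_{i,z}}{d\bar W_{i,q_i}}(y),\qquad\text{so that }|\jmath_i|\le\log\frac1\eta .$$
Let $\Delta_i$ be the total variation distance between $W^{(i)}_{Z_i}$ and the $\tilde P$-law of $Y_i$ given $(\Theta,Y^{i-1})$.

**Lemma 3.**

(a) Suppose $\Psi\ge0$ satisfies $\int\Psi(\theta,y)\,\pi^{J}(d\theta_J)\le1$ for all $(\theta_K,y)$. Then
$$\tilde{\mathbb E}\log\Psi(\Theta,Y)\le\sum_i\tilde{\mathbb E}\,\jmath_i(Z_i;Y_i)+o(n).$$

(b) We have $\sum_i\tilde{\mathbb E}\Delta_i^2\le\xi n$. If the weights $\omega_i$ are functions of $\Theta$ with $|\omega_i|\le1+m_i$, then
$$\sum_i\tilde{\mathbb E}\big[\omega_i\,\jmath_i(Z_i;Y_i)\big]=\sum_i\tilde{\mathbb E}\big[\omega_i\,D(\bar W_{i,Z_i}\|\bar W_{i,q_i})\big]+o(n).$$

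*Proof.* (a) We have $(1-\eta)e^{-\jmath_i(z;y)}W^{(i)}_z(dy)\le\bar W_{i,q_i}(dy)$, and the right side does not depend on $\theta_J$. Hence $\Psi\prod_i(1-\eta)e^{-\jmath_i(Z_i;Y_i)}$ has unconditional mean at most $1$. Its $\tilde P$-mean is then at most $e^{\xi n}$, and Jensen's inequality gives the claim.

(b) The divergence of $\tilde P$ from the unconditional law is at most $\xi n$. The chain rule and Pinsker's inequality give the first claim. The error in the second is at most $2\log(1/\eta)\sum_i\tilde{\mathbb E}[(1+m_i)(\Delta_i+\eta)]$. By (7) and the Cauchy–Schwarz inequality, this is $O\big(nL^{3/2}(\sqrt\xi+\eta)\log L\big)=o(n)$. ∎

**Lemma 4.** Suppose the sets $\mathcal V(y)\subseteq\Omega^k$ all have measure at most $e^{-\Gamma}$, and $\Theta\in\mathcal V(Y)$ on a heavy event. Then $\Gamma\le nC+o(n)$.

*Proof.* Apply Lemma 3 with $K=\emptyset$, $\omega_i=1$ and $\Psi=e^\Gamma\mathbf 1\{\theta\in\mathcal V(y)\}$. Let $q_i$ achieve the capacity of $\bar W_i$. Both divergences $D(\bar W_{i,z}\|\bar W_{i,q_i})$ are at most that capacity, which is $C+o(1)$ by (10). ∎

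Taking $\mathcal V(y)=\{\theta:\theta_t\in\mathcal G(y)\text{ for }t\notin K_0\}$ and using (8) proves the first inequality in (6). For the second, we may assume $R<R'$.

### D. Coarse Recovery Forces Fine Localization

**Lemma 5.** Assume $R<R'$, fix $\gamma>0$, and let $k$ be large. Let $\mathcal E$ be heavy, let $K\supseteq K_0$, and suppose $J=[k]\setminus K$ has at least $\gamma k$ elements. Then there are sets $\mathcal S_t\subseteq\Omega$, $t\in J$, determined by $(\Theta_K,Y)$, such that $\pi(\mathcal S_t)\le k^{-R'+o(1)}$ always holds and
$$\sum_{t\in J}\tilde P(\Theta_t\in\mathcal S_t)\ge k/L^4.\tag{11}$$

*Proof.* Take $q_i=\tilde P(Z_i=1\mid\mathcal F_i)$. Let $P_i$ be the $\tilde P$-law of $Y_i$ given $\mathcal F_i$. By convexity,
$$\|P_i-W^{(i)}_{q_i}\|\le\bar\Delta_i:=\tilde{\mathbb E}[\Delta_i\mid\mathcal F_i].$$

*Step 1: The coarse box changes few forecasts.* For $t\in J$, let $P^u_{t,i}$ be the $\tilde P$-law of $Y_i$ given $\mathcal F_i$ and $U_t=u$. Fix versions of all conditional laws, so that they are defined everywhere. Put
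$$\mathcal B_t(u)=\{i:\ \|P^u_{t,i}-P_i\|>\eta^2\}.$$
Whether $i\in\mathcal B_t(u)$ is determined by $\mathcal F_i$. By Pinsker's inequality and the chain rule,
$$2\eta^4\,\tilde{\mathbb E}|\mathcal B_t(U_t)|\le I_{\tilde P}(U_t;Y\mid\Theta_K)=O(\ell).\tag{12}$$

*Step 2: A test that stays valid inside the box.* Put $c_i=3\eta+\bar\Delta_i/\eta$. By (7), Lemma 3(b) and the Cauchy–Schwarz inequality,
$$\sum_i\tilde{\mathbb E}[m_ic_i]=o(n).\tag{13}$$
We have $W^{(i)}_{q_i}\le\bar W_{i,q_i}/(1-\eta)$ and $e^{\jmath_i}\le1/\eta$. So for $i\notin\mathcal B_t(u)$,
$$\int e^{\jmath_i(1;y)}P^u_{t,i}(dy)\le\frac1{1-\eta}+\frac{\eta^2+\bar\Delta_i}{\eta}\le e^{c_i}.$$
Define
$$\Lambda_t(\theta)=\exp\sum_{i\in\mathcal H(\theta)\setminus\mathcal B_t(u(\theta))}\big(\jmath_i(1;Y_i)-c_i\big).$$
For a fixed $\theta\in u$, this is the final value of a nonnegative supermartingale under $\tilde P(\cdot\mid U_t=u)$ that starts at $1$. Averaging over $\theta$ and $u$ gives
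$$\tilde{\mathbb E}\int\Lambda_t(\theta)\,\pi(d\theta\mid U_t)\le1.\tag{14}$$

*Step 3: The localizing sets.* Let $\mathcal G_t$ be the union of the boxes $u\subseteq\mathcal G(Y)$ that satisfy
$$|\mathcal B_t(u)|\le\ell^3\qquad\text{and}\qquad\int\Lambda_t(\theta)\,\pi(d\theta\mid u)\le\ell .$$
By (12), (14) and Markov's inequality, $\tilde P(\Theta_t\notin\mathcal G_t)\le2/\ell$. By (8), the function
$$\Psi_t=\frac{\Lambda_t\mathbf 1_{\mathcal G_t}}{g\ell}$$
always satisfies $\int\Psi_t\,d\pi\le1$.

Let $\mathcal S_t$ consist of the points $\theta\in\mathcal G_t$ for which at least one of the following holds:

- $\Psi_t(\theta)>k^{R'}$;
- $\mathcal H(\theta)\cap\mathcal B_t(u(\theta))$ contains two times more than $n/\ell^3$ apart.

By Markov's inequality, (8) and (9),
$$\pi(\mathcal S_t)\le k^{-R'}+g\,\ell^6\,k^{\,b-(d+1)+o(1)}\le k^{-R'+o(1)} .$$

Suppose for contradiction that (11) fails. Define
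$$T_t=\sum_{i\in\mathcal H_t}\jmath_i(1;Y_i),\qquad \psi_t=\log\big(1+\Psi_t(\Theta_t)\big),\qquad \Sigma=\tilde{\mathbb E}\sum_{t\in J}\big[(1-\lambda)\psi_t-T_t\big].$$

*Step 4: A lower bound on $\Sigma$.* If $\Theta_t\in\mathcal G_t\setminus\mathcal S_t$, then by (T2) at most one hit of $t$ lies in $\mathcal B_t(U_t)$. Therefore
$$b\ell+T_t-\sum_{i\in\mathcal H_t}c_i-o(\ell)\ \le\ \psi_t\ \le\ R'\ell+\log2 .$$
Writing $(1-\lambda)\psi_t-T_t=(\psi_t-T_t)-\lambda\psi_t$, we obtain
$$(1-\lambda)\psi_t-T_t\ge(b-\lambda R')\ell-\sum_{i\in\mathcal H_t}c_i-o(\ell).$$

The expected number of other targets in $J$ is at most $2k/L^4$. By (T1) and $\psi_t\ge0$, each of them contributes at least $-L^2\ell\log(1/\eta)$. Their total effect is $o(n)$. Using (13) and $b\ge\kappa R'$,
$$\Sigma\ge(\kappa-\lambda)R'|J|\ell-o(n).\tag{15}$$

*Step 5: An upper bound on $\Sigma$.* Let $m_i^J$ be the number of targets in $J$ that hit $i$. Since $m_i^J\ge1$ forces $Z_i=1$, we have $\sum_{t\in J}T_t=\sum_im_i^J\jmath_i(Z_i;Y_i)$.

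Apply Lemma 3(a) to $\Psi=\prod_{t\in J}\frac12(1+\Psi_t(\theta_t))$, noting that $k\log2=o(n)$. Then apply Lemma 3(b) with $\omega_i=1-\lambda-m_i^J$, and condition on $\mathcal F_i$. This gives
$$\Sigma\le\sum_i\tilde{\mathbb E}\Big[(1-\lambda)\bar I_i(q_i)-\tilde{\mathbb E}[m_i^J\mid\mathcal F_i]\,\bar D_{1,i}(q_i)\Big]+o(n).$$

If a target of $K$ hits $i$, then $q_i=1$ and the bracket vanishes. It also vanishes if $q_i=0$. Otherwise $m_i^J=m_i$, and the bracket equals
$$\sum_{j\ge1}\frac{\tilde P(m_i=j\mid\mathcal F_i)}{q_i}\Big[(1-\lambda)\bar I_i(q_i)-jq_i\bar D_{1,i}(q_i)\Big]\le C\,\tilde{\mathbb E}[a_{m_i}\mid\mathcal F_i]+o(1).$$
Here the weights sum to one, and we used (1) and (10) after replacing $j$ by $\min\{j,3\}$.

By (T3), on $\mathcal E$,
$$\sum_{i\text{ not hit by }K}a_{m_i}\le\sum_{t\in J}\sum_{i\in\mathcal H_t}\frac{a_{m_i}}{m_i}\le|J|\Big((\kappa-\lambda)\frac nk+\ell^{2/3}\Big).$$
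Hence $\Sigma\le(\kappa-\lambda)R|J|\ell+o(n)$. This contradicts (15), because $R<R'$, $\kappa>\lambda$ and $|J|\ge\gamma k$. ∎

### E. Final Steps

Start from $(\mathcal E,K)=(\mathcal E_0,K_0)$, and apply Lemma 5 as long as $|J|\ge\gamma k$. By (11), the set $\{t\in J:\Theta_t\in\mathcal S_t\}$ has at least $k/(2L^4)$ elements with $\tilde P$-probability at least $1/(2L^4)$. Choose its most likely value of at least that size. Restrict $\mathcal E$ to that value, and add these targets to $K$.

Each round multiplies $\Pr(\mathcal E)$ by at least $2^{-k}/(2L^4)\ge e^{-k}$, and there are at most $2L^4$ rounds. Since $2L^4k\le\xi n/2$ for large $k$, the event stays heavy throughout.

At the end, at least $(1-\tau-\gamma-o(1))k$ targets have been added. Let $\mathcal V(y)$ be the set of configurations satisfying $\theta_t\in\mathcal S_t$ for all of them. Each $\mathcal S_t$ depends only on $y$ and on targets that entered $K$ before $t$. Integrating in the reverse order of entry gives
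$$\log\frac1{\pi^k(\mathcal V(y))}\ge(1-\tau-\gamma-o(1))R'k\ell .$$
Lemma 4 yields $R\ge(1-\tau-\gamma)R'$. Letting $\gamma\to0$ proves (6). ∎

## VII. Conclusion

For the dimensions, channels and resolutions of Theorem 3, tracking nearly all of $k$ uniformly distributed moving targets takes $\max\{d+1,d-1+2d\alpha\}\,k\log k/C$ non-adaptive queries. At resolutions coarser than the spacing between targets, tracking is therefore strictly harder than transmitting the quantized trajectories.

Several questions remain open. Outside the range of Theorem 3, Theorems 1 and 2 do not match. This includes constant resolution with unknown initial locations in dimensions one and two. We do not prove achievability for $\tau=0$, and we do not know whether the factor $1-\tau$ in the converse is necessary. Algorithm 1 decodes by exhaustive search. Finally, we do not know whether adaptive queries can avoid the cost of data association.

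## Appendix

### A. Proof of Lemma 1

Write $u=1-q$. We use the inequality $\frac uq\log\frac1u\le\sqrt u$.

*Noiseless and erasure channels.* Here $I(q)/C=H_b(q)/\log2$ and $D_1(q)/C=\log(1/q)/\log2$. With $\lambda=1/4$,
$$\frac{(1-\lambda)I(q)-jqD_1(q)}{qC}\le\frac{\frac34\sqrt u+(j-\frac34)\log(1-u)}{\log2}.$$
For $j=1$, the maximum is at $\sqrt u=(\sqrt{10}-1)/3$ and is below $0.52$. For $j\ge2$, the numerator is at most $\frac34\sqrt u-\frac54u\le\frac9{80}$.

So (1) holds with $a_1=0.52$ and $a_2=a_3=0.165$. If $N$ has mean $\nu$, then
$$\mathbb E\,a_N=0.165+e^{-\nu}(0.355\nu-0.165)\le0.165+0.355\,e^{-0.52/0.355}<0.25 .$$
Thus $\kappa=1/2$ is admissible.

*Symmetric channels.* Let $r=(w_1-w_0)/(w_1+w_0)$, which has a symmetric law under $W_{1/2}$. Differentiation gives
$$\phi(q):=-I''(q)=\mathbb E_{W_{1/2}}\frac{4r^2}{1-r^2(2q-1)^2},\qquad D_1(q)=\int_q^1(1-s)\phi(s)\,ds .$$
Also $C=D_1(1/2)$ and $I(q)=qD_1(q)+uD_1(u)$. The function $\phi$ is symmetric about $1/2$. On $(0,1/2]$ it is nonincreasing, while $\chi(s)=s(1-s)\phi(s)$ is nondecreasing. Take $\lambda=1/5$ and $a_j=0.64/j$ for $j=1,2,3$.

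First let $q\ge1/2$. Then
$$I(q)=\int_0^{1/2}\min\{s,u\}\phi(s)\,ds,\qquad D_1(q)=\int_0^us\phi(s)\,ds,\qquad C=\int_0^{1/2}s\phi(s)\,ds .$$
We claim that $I(q)\le2q\sqrt{CD_1(q)}$. On $(0,1/2]$, the function $\phi$ is a nonnegative mixture of indicators of intervals $(0,w]$ with $w\le1/2$. By the Cauchy–Schwarz inequality it suffices to check one such indicator.

If $w\le u$, the three integrals are equal and the claim follows from $2q\ge1$. If $w>u$, it reads $uw-u^2/2\le(1-u)uw$, which holds because $w\le1/2$. Consequently,
$$0.8\,I(q)/q-jD_1(q)\le1.6\sqrt{CD_1(q)}-jD_1(q)\le0.64\,C/j .$$

Now let $q\le1/2$. We have $D_1(u)=\int_0^q\frac{\chi(s)}{1-s}\,ds$, so the monotonicity of $\chi$ gives
$$D_1(u)\le C\,\frac{\log(1/u)}{\log2},\qquad \phi\ge4\chi(1/2)\ge\frac{4C}{\log2}.$$
The second bound implies $D_1(q)\ge C+C(2u^2-\frac12)/\log2$. Hence
$$\frac{0.8\,I(q)/q-D_1(q)}C\le\frac{0.8\sqrt u-0.4u^2+0.1}{\log2}-0.2<0.64,$$
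where the maximum is at $u=2^{-2/3}$. For $j\ge2$ the left side of (1) is negative, since $D_1(q)\ge C$. This proves (1).

Finally,
$$\mathbb E\,a_N=0.64\Big[\frac13+e^{-\nu}\Big(\frac{\nu^2}{12}+\frac{2\nu}3-\frac13\Big)\Big].$$
The maximum is at $\nu=\sqrt{21}-3$ and is below $0.336$. Thus $\kappa=0.54$ is admissible. ∎

### B. Proof of Lemma 2

The coordinates are independent, so it suffices to consider one of them.

(a) Modulo $2$, the variable $s+iv$ is uniform and independent of $v$. The density of $(j-i)v$ relative to the uniform law differs from $1$ by at most $1/(v_+|i-j|)$.

(b) We have $|\langle x\rangle-\langle x'\rangle|=\min\{\langle x-x'\rangle,\langle x+x'\rangle\}$. So for one choice of sign, the pair $(x,y)=(s\pm s',v\pm v')$ satisfies $\langle x+iy\rangle\le\rho$ at $\beta'n$ or more times, where $\beta'=\beta/2$. Two of these times differ by some $h\le2/\beta'$, and then $\gamma:=\langle hy\rangle\le2\rho$.

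Suppose $\gamma>0$. Along each residue class modulo $h$, the point $x+iy$ moves around the circle in steps of length $\gamma$. It enters $[-\rho,\rho]$ at most $n\gamma/(2h)+2$ times and stays at most $4\rho/\gamma$ steps each time. Thus
$$\beta'n\le2\rho n+8h\rho/\gamma.\tag{16}$$
It follows that $\gamma\le32\rho/(\beta'^2n)$, which also holds if $\gamma=0$.

For $y$ uniform modulo $2$, such an $h$ exists with probability at most $64\rho/(\beta'^3n)$. Given $y$, Markov's inequality shows that a uniform $x$ yields $\beta'n$ such times with probability at most $\rho/\beta'$. There are two signs, and the actual density of $(x,y)$ is at most $1/v_+$ times the uniform one. Multiplying these factors gives (b).

(c) If one sign works at $0.7n$ or more times, two of these times are consecutive. Then (16), with $h=1$ and $\beta'=0.7$, gives $\langle y\rangle\le18\rho/n$. So $\langle x+iy\rangle\le19\rho$ for all $i\in[0:n]$.

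Otherwise each sign works at $0.2n$ or more times. Then $\langle h(v-v')\rangle\le2\rho$ and $\langle h'(v+v')\rangle\le2\rho$ for some $h,h'\le10$, and hence $\langle2hh'v\rangle\le40\rho$. The set of such $v$ has measure $O(\rho)$ and does not depend on $\theta'$.

(d) For $\rho\le1/8$, use (b). Otherwise, the number of times at which the two locations are within $\rho$ has mean at most $2\rho n$. By (a), its variance is $O(n\log n)$. Chebyshev's inequality shows that it equals $n$ with probability $O(\log n/n)$. ∎

### C. Proof of Theorem 4

*Achievability.* Given $R>d+1$, choose $\alpha_1>1/d$ with $d-1+2d\alpha_1<R$. Apply Theorem 1 with resolution $\delta_1=k^{-\alpha_1}$, tolerance $\tau/3$ and error probability $\varepsilon/2$. Represent each estimate with its initial location in $[0,1]^d$. If exactly one estimate starts within $\delta_1$ of $\mathbf S_t$, assign its velocity to $t$.

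Call a target *isolated* if no other target starts within $2\delta_1$ of it. Since $k\delta_1^d\to0$, w.h.p. all but $o(k)$ targets are isolated. An estimate that tracks an isolated target starts within $\delta_1$ of no other target.

Choose one such estimate for each tracked isolated target. At most $(\tau/3+o(1))k$ estimates remain, and each disturbs the assignment of at most one isolated target. So all but $(2\tau/3+o(1))k$ targets are continued with error at most $2\delta_1\le\delta$.

*Converse.* Section VI-A applies unchanged, because the queries do not depend on the initial locations. In the rest of Section VI, adjoin all the signed initial locations to $\Theta_K$, and hence to $\mathcal F_i$. Allow every set to depend on them. For target $t$, replace $\pi$ by $\pi(\cdot\mid\mathbf S_t)$, so that all integrals run over velocities.

Lemmas 3 and 4 hold with the same proofs. So do (12) and (14), since $\mathcal H(\mathbf S_t,\mathbf v)$ is $\mathcal F_1$-measurable for fixed $\mathbf v$. The exponent $b$ entered only through (8) and (9), and we now verify both with $b_0$ in its place.

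For (8), define $\mathcal G$ separately for each $t$, using only the estimate $(\mathbf S_t,\hat{\mathbf v}_t)$. By Lemma 2(d) it consists of $k^{o(1)}$ boxes. Each has conditional measure $O((\delta'/n)^d)$, so the total is at most $k^{-b_0+o(1)}$.

For (9), the later of the two times, say $j$, exceeds $n/\ell^3$. Given $\mathbf S_t$ and the box, each coordinate of $\mathbf S_t+j\mathbf v$ is uniform on an interval of length between $\delta'/(2\ell^3)$ and $\delta'$. The probability of hitting $j$ is therefore at most
$$\frac Lk\Big(\frac{4\ell^3}{\delta'}\Big)^d=k^{\,b_0-(d+1)+o(1)} .$$
Lemma 5 and Section VI-E now give $R\ge(1-\tau)\min\{d+1,b_0/\kappa\}$. The last statement of the theorem follows from Lemma 1 and $b_0\ge d$. ∎
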